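# Sampling Limits of Homotopic ℓ₀-Minimization With Reweighted ℓ₁ Steps

Claude

*Autonomous unpublished manuscript*

Abstract—**Homotopic ℓ₀-minimization starts from the ℓ₁ reconstruction and gradually sharpens a concave prior. Its aim is to approach the $2S$ measurements that determine every $S$-sparse signal of length $n$. We study how close it can come when the data are exact and each step is a reweighted ℓ₁-minimization. For signals with sufficiently fast decreasing magnitudes, success is characterized, up to a shift of one in $S$, by an ℓ∞ form of the null space property. It follows that, for every matrix and any number of steps, recovering all $S$-sparse signals requires order $S\log n/\log S$ measurements. This order is attained for signals with at most $S^{1-\delta}$ coefficients per octave of magnitude. On Cartesian grids whose size is a power of two, with the prior applied to the complex modulus and ties broken by least norm, every K-space mask requires order $S\log(n/S)$ samples, as ℓ₁-minimization does. These bounds concern the worst case. For a random support and $m\le n^{1-\varepsilon}$ random Fourier samples, $S$ can be as large as $(1-\varepsilon)m$, provided that each octave holds at most a small multiple of $m/\log^3 n$ coefficients.**

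Index Terms—**Compressive sensing (CS), continuation, lower bounds, magnetic resonance imaging (MRI), nonconvex optimization, null space property.**

## I. INTRODUCTION

Scan time in MRI grows with the number of K-space samples, so it matters how few samples a practical reconstruction can use. An $S$-sparse signal of length $n$ is determined by $2S$ suitable measurements, while ℓ₁-minimization needs order $S\log(n/S)$ to recover all such signals. Trzasko and Manduca [1] proposed to narrow this gap by deforming the ℓ₁ norm into the ℓ₀ quasi-norm and following a local minimizer. Their experiments were encouraging, but their theorems concern global minimizers. This leaves open how close continuation itself can come to $2S$, even with an ideally designed acquisition.

We address that question for exact data and reweighted ℓ₁ steps. The main result is that no matrix gives a sampling rate independent of $n$. For Cartesian sampling on power-of-two grids, with the modulus prior and least-norm tie-breaking, the full logarithmic factor of ℓ₁-minimization persists. Neither bound limits the number of iterations. The cause is an obstruction absent from global minimization: once strong coefficients have been accepted, they can exclude a weak one permanently.

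Section II reviews earlier work and states the results. Section III describes the methods of proof, and Section IV gives two examples. All proofs are in the Appendix.

## II. THEORY

### A. Known Sampling Bounds

Let $\Phi$ be an $m\times n$ matrix over $\mathbb F=\mathbb R$ or $\mathbb C$. Write $h_T$ for the restriction of $h$ to an index set $T$. Logarithms are natural.

It is well known that ℓ₁-minimization recovers every $S$-sparse signal exactly when

$$\|h_T\|_1<\|h_{T^c}\|_1\quad\text{for all } h\in\ker\Phi\setminus\{0\},\ |T|\le S. \tag{1}$$

This forces $m\ge cS\log(n/S)$ [2]. For global ℓ_p-minimization with Gaussian matrices, the coefficient of the logarithm vanishes as $p\to0$ [3]. Concave priors are therefore able to remove the logarithm if their global minimizers can be found.

Less is known about local methods. Reweighted ℓ₁-minimization [4] has guarantees under the restricted isometry property [5], and it improves the ℓ₁ threshold by a constant factor for certain random amplitudes [6]. Davies and Gribonval [7] constructed particular matrices on which reweighting fails. Rapidly decreasing magnitudes are known to help support detection, through a truncated null space property [8]. We know of no earlier lower bound for continuation that grows with $n$ and holds for every matrix.

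### B. Continuation With Reweighted ℓ₁ Steps

Describe a prior at scale $\sigma$ by its normalized slope $g(|u|/\sigma)$. We assume that $g:[0,\infty)\to(0,1]$ satisfies

$$g(t)\ge1-2t,\qquad (1+t)g(t)\ \text{is nonincreasing}. \tag{2}$$

In particular, $g(0)=1$ and $g(t)\le1/(1+t)$. The Laplace, Geman–McClure and logarithmic priors of [1] have slopes $e^{-t}$, $(1+t)^{-2}$ and $(1+t)^{-1}$. All three satisfy (2).

Signals are normalized so that $\|f\|_\infty\le1$. Fix $\beta\in(0,1)$. A *run* for the data $y=\Phi f$ is a sequence with $u^0=0$ and

$$u^{k+1}\in\arg\min\Big\{\sum_t w^k_t|u_t|:\ \Phi u=y\Big\},\qquad w^k_t=g(|u^k_t|/\sigma_k), \tag{3}$$

where

$$\sigma_0\ge1,\qquad \beta\sigma_k\le\sigma_{k+1}\le\sigma_k,\qquad \sigma_k\to0.$$

The first step is ℓ₁-minimization. Each later step minimizes the tangent majorant of the concave objective. Any finite number of steps may be spent at each scale.

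A *continuation method* assigns a run to each data vector and returns one of its iterates or its limit. The schedule, the choice among tied minimizers and the stopping time may all depend on the data.

A signal is *λ-graded* if, with its nonzero magnitudes in decreasing order, each is at most $\lambda$ times the preceding one. Let $\mathcal X(S,B)$ consist of the signals with at most $S$ nonzero entries, of which at most $B$ have magnitude in any one octave $(a,2a]$. The class $\mathcal X(S,S)$ contains all normalized $S$-sparse signals.

### C. A Null Space Criterion for Continuation

Replacing one norm in (1) gives the condition

$$\|h_T\|_\infty<\|h_{T^c}\|_1\quad\text{for all } h\in\ker\Phi\setminus\{0\},\ 1\le|T|\le S. \tag{$N_S$}$$

**Theorem 1:** Fix $\Phi$ and $\beta$.

(a) If $(N_S)$ holds, there is a $\lambda>0$ such that, for every $\lambda$-graded $S$-sparse signal, every run equals that signal from some step on.

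(b) If $S\ge2$ and $(N_{S-1})$ fails, then for every $\lambda>0$, every continuation method fails on some $\lambda$-graded $S$-sparse signal.

The criterion does not involve $g$. For graded signals, this supports the observation in [1] that the choice of prior makes little difference.

### D. The Minimum Sampling Rate Over All Matrices

**Theorem 2:** Let $3\le S\le n$ and $1\le B\le S$.

(a) If some continuation method recovers all of $\mathcal X(S,B)$ from an $m\times n$ real or complex matrix, then

$$m\ge\max\Big\{S-1,\ \frac{S\log(2n/S)}{8\log S}\Big\}. \tag{4}$$

(b) There is a constant $C=C(\beta)$ with the following property. Suppose that $\Phi$ has independent real $N(0,1/m)$ entries and

$$m\ge CS\Big(1+\frac{\log(en/S)}{\log(2S/B)}\Big). \tag{5}$$

Then, with probability at least $1-e^{-m}$, every run for every $f\in\mathcal X(S,B)$ equals $f$ from some step on.

For fixed $\delta>0$ and $B\le S^{1-\delta}$, the two bounds have the same order. On these classes, the least number of measurements over all matrices is

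$$\Theta\Big(\frac{S\log n}{\log S}\Big),$$

with constants depending only on $\beta$ and $\delta$.

### E. Cartesian K-Space

For Fourier measurements, translation symmetry strengthens (4). Let the signal lie on a periodic grid of $n$ points in any dimension. Take $\mathbb F=\mathbb C$, and let $\Phi$ consist of any $m$ rows of the discrete Fourier transform (DFT).

**Theorem 3:** Let $B$ divide $n$, with $3B\le S\le n$. Suppose that a continuation method always selects the minimizer of least Euclidean norm in (3), and that it recovers all of $\mathcal X(S,B)$. Then

$$m\ge\frac3{32}\,\frac{S\log(2n/S)}{\log(S/B)}. \tag{6}$$

In particular, if $n$ is a power of two, $3\le S\le n$, and such a method recovers all of $\mathcal X(S,S)$, then

$$m\ge\tfrac1{20}\,S\log(2n/S). \tag{7}$$

Bound (6) has the same dependence on $B$ as the logarithmic term of (5). It covers variable-density masks, Cartesian approximations of radial or spiral trajectories, and numerically optimized masks. By comparison, $2S$ consecutive frequencies determine every $S$-sparse signal in one dimension.

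### F. Other Priors and Gradient Sparsity

For real signals, a bound like (4) survives without (2) or any condition on the schedule.

Let $\Psi$ be an integer matrix whose columns have ℓ₁ norm at most $r$. Assume that it annihilates no nonzero $S$-sparse vector. Horizontal and vertical finite differences qualify, with $r=4$, when $S<n$.

Starting from $u^0=0$, let $u^{k+1}$ minimize $\sum_iw^k_i|(\Psi u)_i|$ subject to $\Phi u=y$. The weights may be any numbers in $[0,1]$ with $w_i^k=1$ whenever $(\Psi u^k)_i=0$. Require each minimizer to be *basic*: no other feasible $v$ has $\operatorname{supp}\Psi v\subseteq\operatorname{supp}\Psi u^{k+1}$.

**Theorem 4:** Let $\Phi$ be real, $2r\le S<n$, and $p=\lfloor S/(2r)\rfloor$. If every $f$ with $\|\Psi f\|_0\le S$ is an iterate or the limit of some such sequence, then

$$m\ge\frac{p\log(n/p)}{\log(S+1)}.$$

The weights here may even be chosen with knowledge of $f$.

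Penalizing real and imaginary parts separately, as in [1], gives a real problem of twice the size. Theorems 1, 2(a) and 4 apply to that problem. Theorem 3 needs the complex modulus.

### G. Random Supports

The preceding lower bounds demand success on every support. Typical supports can be much easier.

**Theorem 5:** For $\varepsilon\in(0,1/2)$ there is a constant $C=C(\varepsilon,\beta)$ with the following property. Suppose that $1\le B\le S\le(1-\varepsilon)m$ and

$$CB\log^2(2B)\log n\le m\le n^{1-\varepsilon}.$$

Draw $m$ DFT rows independently and uniformly, and independently draw a uniform set $T$ of $S$ grid points. With probability at least $1-\varepsilon$, every run for every $f\in\mathcal X(S,B)$ supported in $T$ equals $f$ from some step on.

The logarithmic factors thus multiply only $B$. In Theorems 2(b) and 5, recovery occurs as soon as $\sigma_k$ falls below the smallest nonzero magnitude.

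## III. METHODS

A run is hard to follow for a general signal. For a graded signal, however, at most one coefficient is comparable to $\sigma_k$ at any time. The larger ones are almost free, and the smaller ones carry almost full weight. The next coefficient can enter only if its column has no cheaper representation modulo the columns already accepted. We show that when it has one, no later step repairs the error. Widely separated amplitudes have served a related purpose in the analysis of greedy algorithms [9].

A packing argument, adapted from [2], converts the criterion into (4). For Theorem 3, the run is confined to signals built from modulated Dirac combs, whose $B$ teeth must enter together. Combs are a standard obstruction to random Fourier sampling [10], [11]. Here they amplify an algorithmic lower bound for an arbitrary mask.

The upper bounds use a one-step estimate in the style of multistage convex relaxation [12]. Theorem 5 also needs a nearly square Fourier submatrix to remain well conditioned when any small set of columns is appended. Conditioning on random supports is studied in [13], [14]. Our argument combines the resolvent approach to the Marchenko–Pastur law [15] with the small-ball method [16].

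## IV. EXAMPLES

First, continuation can destroy a correct ℓ₁ reconstruction. Sample the frequencies $-2,\dots,2$ on a cycle of length $n\ge20$, and let $f=e_0+\tau e_1$ with $\tau>0$. The trigonometric polynomial

$$1-\sin^2(\pi t/n)\sin^2(\pi(t-1)/n)$$

certifies that $f$ is the unique ℓ₁ minimizer.

The columns have equal norms and no two are parallel, so $(N_1)$ holds. By Parseval's identity, the least-squares solution $v$ of $\Phi v=\Phi(e_1-e_0)$ satisfies $\|v\|_1\le2\pi\sqrt{10}/n<1$. Lemma 3 below applies with a multiple of the null vector $e_1-e_0-v$. For small $\tau$, every run finds $f$ at its first step and later loses the weaker spike permanently.

Second, take a cycle of length $n=S^2$, with $S$ a large power of two, and use least-norm tie-breaking. Although $2S$ samples determine all $S$-sparse signals, continuation needs at least $S\log(2S)/20$ on every mask. Now let $B$ be a power of two of order $S/\log^4S$. Every mask still needs order $S\log S/\log\log S$ samples for all of $\mathcal X(S,B)$. For a random support, $\lceil S/(1-\varepsilon)\rceil$ random samples suffice with probability at least $1-\varepsilon$.

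## V. CONCLUSION

With exact data and reweighted ℓ₁ steps, homotopic ℓ₀-minimization cannot recover all sparse signals at a rate independent of their length. Its optimal rate has order $S\log n/\log S$ when each octave contains at most $S^{1-\delta}$ coefficients. Under the assumptions of Theorem 3, Cartesian sampling on power-of-two grids retains the lower bound of ℓ₁-minimization.

Three limitations should be stated.

- For arbitrary matrices and unrestricted magnitudes, (4) and (5) differ by up to a factor of order $\log S$. We have not closed this gap.
- The lagged-diffusivity inner solver of [1] is different from (3) and is not covered.
- The lower bounds have small constants. They describe growth with $n$ and do not contradict the experiments of [1].

## APPENDIX
## CONDITIONS FOR SUCCESS AND FAILURE OF CONTINUATION

Six lemmas precede the proofs of the theorems. On the range of $\Phi$, define the norm

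$$\|y\|_*=\min\{\|u\|_1:\Phi u=y\}.$$

Call $j\notin T$ *exposed over* $T$ if $|h_j|<\|h_{(T\cup\{j\})^c}\|_1$ for every nonzero null vector $h$. Call it *hidden over* $T$ if some null vector satisfies the strict reverse inequality. A list $(t_1,\dots,t_s)$ is an *exposed chain* if each $t_i$ is exposed over $T_{i-1}$, where $T_i=\{t_1,\dots,t_i\}$ and $T_0=\emptyset$.

In Lemmas 1–3, fix an exposed chain with $s\ge1$ and put $T=T_s$. By compactness there are $\theta\in(0,1)$ and $K\ge1$ such that all null vectors satisfy

$$|h_{t_i}|\le\theta\|h_{T_i^c}\|_1,\qquad\|h\|_1\le K\|h_{T_i^c}\|_1\qquad(1\le i\le s). \tag{8}$$

For a signal $f$, put $\mu=\min_{t\in T}|f_t|$ and $\tau=\|f_{T^c}\|_1$.

**Lemma 1:** Let $0<\delta\le(1-\theta)/16$ and $\Lambda=K/(\beta\delta^2)$. Suppose that $\mu>0$ and that $f_T$ is $\Lambda^{-2}$-graded in the order of the chain. In any run, whenever $\sigma_k\ge\Lambda\tau$, the weights $w^k$ outside $T$ are at least $1-4\delta$. If also $\sigma_k\le\mu$, then $\|u^{k+1}-f\|_1\le\Lambda\tau$.

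*Proof:* We show inductively that $\|u^{k+1}-f\|_1\le\delta\sigma_{k+1}$ as long as $\sigma_k\ge\Lambda\tau$.

Write $\sigma=\sigma_k$, and let $i$ count the entries of $f_T$ with magnitude above $\sigma/\Lambda$. Grading gives

$$\|f_{T_i^c}\|_1\le3\sigma/\Lambda\le\delta\sigma,\qquad |f_{t_l}|>\Lambda\sigma\quad(l<i).$$

We claim that the weights are at least $1-4\delta$ outside $T_i$, and at most $1/\Lambda$ at $t_l$ for $l<i$. For $k\ge1$ this follows from (2) and the induction hypothesis. For $k=0$ all weights equal one, and $i\le1$ because $\sigma_0\ge\|f\|_\infty$.

Let $h=u^{k+1}-f$ and $H=\|h_{T_i^c}\|_1$. Comparing the objectives at $u^{k+1}$ and $f$, and then using (8), gives

$$(1-4\delta)H\le2\|f_{T_i^c}\|_1+\sum_{t\in T_i}w_t^k|h_t|\le2\|f_{T_i^c}\|_1+(\theta+K/\Lambda)H.$$

Since $K/\Lambda\le4\delta$ and $1-\theta\ge16\delta$,

$$\|h\|_1\le KH\le\frac K{4\delta}\|f_{T_i^c}\|_1\le\frac{3K\sigma}{4\delta\Lambda}\le\delta\beta\sigma.$$

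This completes the induction. If $\sigma\le\mu$, then $i=s$, and the same estimate gives $\|h\|_1\le K\tau/(4\delta)\le\Lambda\tau$. ∎

The next lemma keeps the strong coefficients in place after $\sigma_k$ has passed below $\tau$.

**Lemma 2:** There is a constant $C_1$, depending only on $\Phi$, with the following property. Suppose that $\tau>0$ and that positive weights satisfy

$$\max_Tw\le\frac1{3K}\min_{T^c}w.$$

Then every minimizer $u$ of $\sum_t w_t|u_t|$ subject to $\Phi u=\Phi f$ satisfies $\|u-f\|_1\le C_1\tau$.

*Proof:* There are finitely many coordinate subspaces. Hence there is a $C\ge1$ such that any vector $q$ supported in a set $I$ is within ℓ₁ distance $C\|\Phi q\|_*$ of a null vector supported in $I$.

Put $v=u-f_T$, $D=2C(n+1)$ and $r_l=\tau D^l$. For some $0\le l\le n$, no $|v_t|$ with $t\notin T$ lies in $(r_l,r_{l+1}]$. Let

$$J=\{t\notin T:|v_t|>r_{l+1}\},\qquad q=v_{T\cup J}.$$

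Since $\Phi v=\Phi f_{T^c}$, we have $\|\Phi q\|_*\le\tau+nr_l$. Thus some null vector $h$ supported in $T\cup J$ has $\|q-h\|_1\le r_{l+1}/2$.

Suppose that $J\ne\emptyset$, and put $w_*=\min_{T^c}w$. Replacing $u$ by $u-h$ more than halves every magnitude on $J$. This saves more than $w_*\|v_J\|_1/2$. By (8), the added cost on $T$ is at most

$$\frac{w_*}{3K}\|h_T\|_1\le\frac{w_*}3\|h_J\|_1\le\frac{w_*}2\|v_J\|_1.$$

This contradicts optimality, so $J=\emptyset$. Now (8) gives $h=0$, whence $\|v\|_1\le r_{l+1}$. Take $C_1=D^{n+1}+1$. ∎

**Lemma 3:** Let $j$ be hidden over $T$, with witness $h$ normalized by $h_j=1$. For sufficiently small $\lambda$, let $f$ have support $T\cup\{j\}$ and be $\lambda$-graded in the order $(t_1,\dots,t_s,j)$. Then every run has $u_j^k=0$ for all large $k$. If also $f_t$ and $h_t$ have the same phase wherever both are nonzero, then no iterate equals $f$.

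*Proof:* Put $\gamma=1-\|h_{(T\cup\{j\})^c}\|_1>0$. Apply Lemma 1 with $4\delta<\gamma$, and let $C_2=\max(\Lambda,C_1)$. The number $r=\sqrt{\tau/\mu}$ is at most $\sqrt\lambda$, so it may be assumed as small as needed.

Let $k_0\ge1$ be the first index with $\sigma_{k_0}\le r\mu$. For small $r$,

$$\Lambda\tau\le r\mu<\sigma_{k_0-1}\le r\mu/\beta\le\mu.$$

Lemma 1 gives $\|u^{k_0}-f\|_1\le C_2\tau$.

Suppose that this bound holds at some $k\ge k_0$. The magnitudes of $u^k$ are then at least $\mu/2$ on $T$ and at most $(C_2+1)\tau$ elsewhere. By (2),

$$\frac{\max_Tw^k}{\min_{T^c}w^k}\le\frac{\sigma_k+(C_2+1)\tau}{\mu/2}\le3r.$$

Lemma 2 gives the same bound on $\|u^{k+1}-f\|_1$. By induction, the weights on $T$ are at most $3r$ for all $k\ge k_0$.

Replacing a feasible $u$ by $u-u_jh$ changes the objective at such a step by at most

$$|u_j|\big(-w_j^k+1-\gamma+3r\|h_T\|_1\big). \tag{9}$$

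Since $\sigma_{k_0}>\beta r\mu$, we have $w_j^{k_0}\ge1-2(C_2+1)r/\beta$. For small $r$ the bracket in (9) is negative, so $u_j^{k_0+1}=0$. The next weight at $j$ is then one, and the argument repeats at every later step.

Finally, suppose that the phases agree, and let $k<k_0$. Lemma 1 gives $w_j^k>1-\gamma$. For small $\eta>0$, the vector $f-\eta h$ has no larger magnitudes than $f$ on $T$. Its saving at $j$ exceeds its cost elsewhere. Hence $f$ is not a minimizer at any of the earlier steps either. ∎

Both conclusions also hold when $T=\emptyset$. In that case (9), without its last term, gives $u_j^k=0$ from the start.

**Lemma 4:** Suppose that a real seminormed space of dimension $d$ contains $\binom np$ points of seminorm at most $R$, at mutual distances at least one. Then $p\log(n/p)\le d\log(2R+1)$.

*Proof:* Pass to the quotient by the kernel of the seminorm. The open balls of radius $1/2$ about the points are disjoint and lie in a ball of radius $R+1/2$. Comparing volumes gives $(n/p)^p\le\binom np\le(2R+1)^d$. ∎

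**Lemma 5:** Let $T$ be any index set and $L\ge1$ an integer. Suppose that

$$a\|v\|_2\le\|\Phi v\|_2\le b\|v\|_2$$

for every $v$ with at most $L$ nonzero entries outside $T$, where $a>0$. Suppose also that

$$\kappa:=(1+b/a)\sqrt{B/L}\le\beta/12.$$

If $f\in\mathcal X(S,B)$ is supported in $T$, then every run has $u^{k+1}=f$ whenever $\sigma_k$ is below the smallest nonzero magnitude of $f$.

*Proof:* For a null vector $h$, divide $T^c$ into blocks $J_0,J_1,\dots$ of size $L$, in decreasing order of magnitude. The sum $\Sigma=\sum_{l\ge1}\|h_{J_l}\|_2$ is at most $\|h_{T^c}\|_1/\sqrt L$, and $a\|h_{T\cup J_0}\|_2\le b\Sigma$. Therefore

$$\|h\|_2\le\frac\kappa{\sqrt B}\|h_{T^c}\|_1. \tag{10}$$

We prove by induction that $\|u^k-f\|_2\le2\sigma_k\sqrt B$. This holds at $k=0$, since summing over octaves gives $\|f\|_2^2\le4B/3$.

Put $\sigma=\sigma_k$, $h=u^{k+1}-f$, $\xi_t=|u^k_t-f_t|/\sigma$ and $J=\{t:|f_t|>\sigma\}$. Summing over octaves again,

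$$\|f_{J^c}\|_1\le2B\sigma,\qquad\sum_{t\in J}\sigma^2/|f_t|^2\le4B/3.$$

Optimality gives

$$\sum_{t\notin T}w^k_t|h_t|\le\|f_{J^c}\|_1+\sum_{t\in J}w^k_t|h_t|.$$

By (2), $w_t^k\ge1-2\xi_t$ outside $T$, and $w_t^k\le\sigma/|f_t|+\xi_t$ on $J$. Since $\|\xi\|_2\le2\sqrt B$, the Cauchy–Schwarz inequality yields

$$\|h_{T^c}\|_1\le\|f_{J^c}\|_1+6\sqrt B\,\|h\|_2.$$

Combining this with (10),

$$\|h\|_2\le\frac{2\kappa}{\sqrt B}\|f_{J^c}\|_1\le4\kappa\sigma\sqrt B\le2\sigma_{k+1}\sqrt B.$$

This completes the induction, and it gives $h=0$ when $f_{J^c}=0$. ∎

For the last lemma, identify the grid with a finite abelian group. For a character $\omega$, write $\hat v(\omega)=\sum_tv_t\overline{\omega(t)}$. Let $(\Phi v)_j=m^{-1/2}\hat v(\omega_j)$, with the $\omega_j$ independent and uniform. We use three known results.

- **(F1)** [17], [18]. Given $q>2$ and $\eta>0$, there is an $A$ with the following property. Select each grid point independently with probability $n^{2/q-1}$. With probability at least $1-\eta$, every $v$ supported on the selected set satisfies $(\mathbb E_\omega|\hat v(\omega)|^q)^{1/q}\le A\|v\|_2$.
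- **(F2)** [19, Theorem 1]. Let $Y_1,\dots,Y_N$ be independent copies of a centered isotropic vector in $\mathbb R^d$, with $N\ge2d$ and $\|Y_j\|_2^2=d$. Suppose that its unit marginals have $L^q$ norm at most $A$, where $q>2$. Then $\|\sum_jY_jY_j^{\mathsf T}\|\le C(q,A)N$ with probability at least $1-1/d$.
- **(F3)** [20], [21]. If $m\ge C(\eta)L\log^2(2L)\log n$, then with probability at least $1-\eta$, all $L$-sparse $v$ satisfy $\frac12\|v\|_2\le\|\Phi v\|_2\le2\|v\|_2$.

**Lemma 6:** For $\varepsilon\in(0,1/2)$ there are $a,b,C>0$, depending only on $\varepsilon$, with the following property. Let $CL\log^2(2L)\log n\le m\le n^{1-\varepsilon}$. Let $T$ be a uniform set of size $S=\lfloor(1-\varepsilon)m\rfloor$, independent of $\Phi$. With probability at least $1-\varepsilon$, we have $a\|v\|_2\le\|\Phi v\|_2\le b\|v\|_2$ for all $v$ with at most $L$ nonzero entries outside $T$.

*Proof:* Constants depend only on $\varepsilon$, and each exceptional event is given probability at most $\varepsilon/10$. Taking $C$ large makes $m$ and $n$ as large as needed.

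*Step 1: the upper bound.* Apply (F1) with $2/q=1-\varepsilon/2$. With probability tending to one, the selected set has at least $S$ points, and $T$ can be realized as a uniform subset of it. Thus we may assume that

$$(\mathbb E_\omega|\hat v(\omega)|^q)^{1/q}\le A\|v\|_2\quad\text{for $v$ supported in }T. \tag{11}$$

Let $X_j=(\omega_j(t))_{t\in T}$, and let $\zeta_j$ be independent uniform phases. Regard $\sqrt2\,\zeta_jX_j$ as a vector in $\mathbb R^{2S}$. After extending the sample to size $4m$, (F2) gives $\|\Phi_T\|\le C_0$ for the columns in $T$, with $C_0\ge1$. Together with (F3), this gives the upper bound with $b=C_0+2$.

*Step 2: few repeated differences.* Let $r=\max_{z\ne0}|T\cap(T+z)|$. If $r\ge3l$, then $T$ contains $l$ disjoint pairs with a common difference. The probability of this is at most

$$n\binom nl(S/n)^{2l}\le n\Big(\frac{eS^2}{ln}\Big)^l.$$

Take $l=\lceil\eta S\rceil$ for any fixed $\eta>0$. Since $S/n\le n^{-\varepsilon}$, we conclude that $r/S\to0$ in probability.

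*Step 3: few small singular values.* Fix a small $\alpha>0$, to be chosen in Step 4. Put $m_1=\lceil(1-\varepsilon/2)m\rceil$ and

$$M=\sum_{j\le m_1}X_jX_j^*,\qquad R=(M+\alpha SI)^{-1}.$$

Let $R_j$ be the same inverse with the $j$th term omitted, and let $q_j=X_j^*R_jX_j$. The Sherman–Morrison formula gives

$$\sum_{j\le m_1}\frac{q_j}{1+q_j}=\operatorname{tr}(MR)\le S. \tag{12}$$

Conditionally on $T$ and the other rows, $q_j$ has mean $\operatorname{tr}R_j$. As a function of $\omega_j$, each of its nonconstant Fourier coefficients is a sum of at most $r$ entries of $R_j$. Hence its variance is at most

$$r\|R_j\|_F^2\le\frac{r\operatorname{tr}R_j}{\alpha S}.$$

Call $j$ bad if $\operatorname{tr}R_j\ge16/\varepsilon$ and $q_j<\frac12\operatorname{tr}R_j$. By Chebyshev's inequality, this has probability at most $4r/(\alpha S)$.

If $\operatorname{tr}R>16/\varepsilon$, then every $\operatorname{tr}R_j$ exceeds $16/\varepsilon$. Each index that is not bad then contributes at least $1-\varepsilon/8$ to (12), which forces at least $3\varepsilon m/8$ bad indices. By Markov's inequality and Step 2, this has probability tending to zero.

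We may therefore assume that $\operatorname{tr}R\le16/\varepsilon$. Then $M$ has at most $32\alpha S/\varepsilon$ eigenvalues below $\alpha S$.

For $J\subseteq T^c$ with $|J|\le L$, consider the form $\sum_{j\le m_1}|\hat v(\omega_j)|^2$ on vectors supported in $T\cup J$. Let $V_J$ be the span of its eigenvectors with eigenvalues below $\alpha S$. By interlacing,

$$\dim V_J\le32\alpha S/\varepsilon+L. \tag{13}$$

*Step 4: the remaining rows.* Condition on $T$ and the first $m_1$ rows. Put $\delta=1/(8C_0)$, and fix a unit vector $v\in V_J$.

If $\|v_T\|_2<\delta$, the events of Step 1 give $\|\Phi v\|_2\ge1/4$.

Otherwise let $p=\mathbb P_\omega(|\hat v(\omega)|\ge\delta/2)$. Parseval's identity, Hölder's inequality and (11) give

$$\|v_T\|_2^2=\mathbb E\big[\hat v\,\overline{\widehat{v_T}}\big]\le\big(\delta/2+Ap^{1/2-1/q}\big)\|v_T\|_2.$$

Thus $p$ is bounded below by a positive constant. At least $\varepsilon m/3$ independent rows remain. By Chernoff's inequality, they give $\|\Phi v\|_2\ge2c$ except with probability $e^{-c'm}$. Here $0<c\le1/8$ and $c'>0$ do not depend on $\alpha$.

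Choose a $(c/b)$-net of the unit sphere of each $V_J$. By (13), these nets have at most

$$(n+1)^L(3b/c)^{64\alpha S/\varepsilon+2L}$$

points in total. Choosing $\alpha$ small and then $C$ large makes this less than $e^{c'm/2}$. A union bound and Step 1 now give $\|\Phi v\|_2\ge c\|v\|_2$ on every $V_J$.

Finally, write any $v$ supported in $T\cup J$ as $v'+v''$, with $v'\in V_J$ and $v''\perp V_J$. Then

$$\|v''\|_2\le\sqrt{m/(\alpha S)}\,\|\Phi v\|_2,\qquad c\|v'\|_2\le\|\Phi v\|_2+b\|v''\|_2.$$

Since $m/S$ is bounded, the lower bound follows. ∎

*Proof of Theorem 1:* Under $(N_S)$, every list of at most $S$ distinct indices is an exposed chain. There are finitely many such lists, so Lemma 1 with $\tau=0$ proves (a).

For (b), let $s+1\le S-1$ be the least order at which the condition fails. There are then a set $T$ of size $s$ and an index $j$ that is not exposed over $T$. Every ordering of $T$ is an exposed chain, and the columns in $T$ are independent. For $t\notin T$, let $b_t$ be the image of column $t$ modulo their span. There are three cases.

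*Case 1: $b_j=0$.* Then $j$ is hidden over $T$. Lemma 3 gives an arbitrarily graded signal that is neither an iterate nor the limit of any run.

*Case 2: $b_t$ is a unimodular multiple of $b_{t'}$ for some $t\ne t'$.* There is a null vector $h$ supported in $T\cup\{t,t'\}$ with $|h_t|=|h_{t'}|=1$. Take a $(\lambda/2)$-graded $v$ with support $T$ and $\|v\|_\infty\le1/2$. For small $\tau>0$, the signals $f=v+\tau h_te_t$ and $f-\tau h$ are distinct, $\lambda$-graded and $(s+1)$-sparse. They have the same data, so the method fails on one of them.

*Case 3: neither of the above.* Let $Q\ne\{0\}$ be the convex hull of all unimodular multiples of the $b_t$. Its extreme points are nonzero and are among those multiples.

If $t$ is not exposed over $T$, then $b_t=\sum_{t'\ne t}c_{t'}b_{t'}$ with $\sum|c_{t'}|\le1$. Since Case 2 is excluded, $b_t$ is then not extreme. Thus every extreme $b_t$ has $t$ exposed over $T$, and $b_j$ is not extreme.

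Write $b_j=\sum c_tb_t$ using only extreme $b_t$, with $\sum|c_t|\le1$. Choose $t$ with $c_t\ne0$. Appending $t$ to $T$ gives an exposed chain. The remaining coefficients have total magnitude less than one, so $j$ is hidden over $T\cup\{t\}$. Lemma 3 gives a failing signal with $s+2\le S$ nonzero entries. ∎

*Proof of Theorem 2:* (a) The class $\mathcal X(S,B)$ contains all $(1/2)$-graded $S$-sparse signals. Theorem 1 therefore gives $(N_{S-1})$. Any $S-1$ columns are independent, so $m\ge S-1$.

Let $p=\lfloor(S-1)/2\rfloor$. For distinct $p$-element sets $I$ and $I'$, put $v=\mathbf 1_I-\mathbf 1_{I'}$ and $T=\operatorname{supp}v$. If $\Phi u=\Phi v$ and $j\in T$, then $(N_{S-1})$ applied to $v-u$ gives

$$1\le|u_j|+|v_j-u_j|\le|u_j|+\|u_{T^c}\|_1\le\|u\|_1.$$

The points $\Phi\mathbf 1_I$ are thus at mutual distances at least one in $\|\cdot\|_*$, and have norm at most $p$. Apply Lemma 4 with $d\le2m$. Since $S/4\le p\le S/2$ and $2p+1\le S$, we obtain (4).

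(b) Let $L=Q_0S$, where $Q_0=Q_0(\beta)$ is a large integer, and put $Q=L/B\ge Q_0$. Take $C$ large enough that $m\ge4L$. If $2L>n$, then $\Phi$ is almost surely injective and there is nothing to prove.

Otherwise put $a=Q^{-1/8}$ and $b=Q^{1/8}$. For a fixed $m\times2L$ submatrix, [22, Proposition A.3] and Gaussian concentration give

$$\mathbb P(s_{\min}\le a)\le(2ea)^{m/2},\qquad\mathbb P(s_{\max}\ge b)\le e^{-m(b-2)^2/2}.$$

For large $Q_0$, their sum is at most $2Q^{-m/32}$. There are at most $(en/S)^{2L}$ such submatrices. Since $Q\ge2S/B$, condition (5) with large $C$ bounds this number by $Q^{m/64}$. The total failure probability is at most $2Q^{-m/64}\le e^{-m}$.

For large $Q_0$ we also have $(1+Q^{1/4})Q^{-1/2}\le\beta/12$. Lemma 5 then applies to all $T$ of size $S$ at once. ∎

*Proof of Theorem 3:* The grid is an abelian group, so it has a subgroup $H$ of order $B$. Some character $\chi$ of $H$ is the restriction of at most $m/B$ of the sampled characters. Let

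$$W=\{u:\ u(t+z)=\chi(z)u(t)\text{ for all }t\text{ and all }z\in H\}.$$

For $u\in W$, the coefficient $\hat u(\omega)$ vanishes unless $\omega$ restricts to $\chi$. Choosing one point in each coset of $H$ identifies $W$ with $\mathbb C^{n/B}$. After its zero rows are discarded, $\Phi$ on $W$ becomes a matrix $\Phi'$ with at most $m/B$ rows.

Suppose that $f\in W$ and that the weights are constant on cosets. For $z\in H$, the map $u\mapsto\overline{\chi(z)}\,u(\cdot+z)$ preserves the feasible set, the objective in (3) and the Euclidean norm. The least-norm minimizer is unique, so it is fixed by all these maps and lies in $W$. The next weights are again constant on cosets.

By induction the whole run lies in $W$, and it is a run for $\Phi'$. The given method thus induces a continuation method for $\Phi'$.

Put $s=\lfloor S/B\rfloor\ge3$. Signals in $\mathcal X(s,1)$ lift to signals in $\mathcal X(S,B)$, so the induced method recovers them. Theorem 2(a) gives

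$$\frac mB\ge\frac{s\log(2n/(Bs))}{8\log s}.$$

Since $3S/4\le Bs\le S$, (6) follows. For (7), choose a power of two $B$ with $S/6<B\le S/3$. ∎

*Proof of Theorem 4:* Let $f=\mathbf 1_I-\mathbf 1_{I'}$, where $I$ and $I'$ are distinct $p$-element sets. Then $\Psi f$ is a nonzero integer vector with at most $2pr\le S$ nonzero entries.

A basic point $u$ is determined by $\operatorname{supp}\Psi u$, so there are finitely many. Hence $f$ must occur as an iterate. Let $u^{k+1}$ be its first occurrence.

Either $u^k=0$, or $u^k$ is basic and differs from $f$. In both cases some index $i$ has $(\Psi f)_i\ne0$ and $(\Psi u^k)_i=0$, so $w_i^k=1$. Every feasible $v$ therefore satisfies

$$\|\Psi v\|_1\ge\sum_lw_l^k|(\Psi v)_l|\ge\sum_lw_l^k|(\Psi f)_l|\ge1.$$

Apply Lemma 4 to the points $\Phi\mathbf 1_I$, using the seminorm $y\mapsto\min\{\|\Psi v\|_1:\Phi v=y\}$ and $R=pr$. ∎

*Proof of Theorem 5:* Enlarge $T$ to a uniform set of size $\lfloor(1-\varepsilon)m\rfloor$. With $a$ and $b$ from Lemma 6, take

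$$L=\lceil144(1+b/a)^2B/\beta^2\rceil.$$

For large $C$, the hypothesis of Lemma 6 holds. Lemma 5 then gives the result. ∎
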